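# The Art of Breaking Ties: Tight Bounds for Iterative Rounding on the Gasoline Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

The iterative rounding algorithm for the gasoline problem fills one position at a time, always taking an item that minimizes the value of the linear relaxation. Several items often achieve this minimum. We ask how much the choice among them matters, and answer this up to constant factors in every dimension.

With the standard rule, which prefers the earliest item, the approximation ratio on $n$ items is $\Theta(n)$ already in dimension one. This disproves Lorieau's conjecture that it is $2$. A polynomial-time rule based on taut strings lowers the one-dimensional ratio to $O(\log n)$, and no rule achieves $o(\log n)$. In two or more dimensions, every rule has ratio $\Theta(n)$. The largest lower bound previously established, in any dimension, was $4.65$.

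## 1 Introduction

The gasoline problem asks for a placement of fuel canisters along a circular road that minimizes the tank size needed for a round trip. Newman et al. (2016) derived it from a puzzle of Lovász, showed that it is NP-hard, and gave a $2$-approximation.

Rajković studied a different algorithm, iterative rounding, which also applies when there are $d$ kinds of fuel. Lorieau proved that its ratio is at least $2$ and conjectured that this is tight. Recently, Nikoleit et al. (2026) refuted the conjecture for $d\ge2$ with instances found by FunSearch. They computed ratios up to $4.65$, and their data suggest that the ratios of these instances tend to $4,6,8$ for $d=2,3,4$. The case $d=1$ remained open.

These instances contain many repeated items in a carefully arranged list, and the algorithm resolves ties by list order. One may therefore suspect that the fault lies with the tie-breaking rule. This leads to our question: *how good is iterative rounding if its ties are broken as well as possible?*

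**Methodology.** Our lower bounds exploit the fact that the relaxation accounts for only one rounding error at a time. The algorithm repeatedly accepts a small loss, and in doing so spends items that are needed later. Our upper bound steers the algorithm along the smoothest fractional solution. We show that this confines the losses to moments when the tank is nearly empty or nearly full, and that they add up like a harmonic series.

**Summary of Results.** Table 1 lists our bounds. Tie-breaking improves the ratio exponentially for $d=1$, but cannot make it constant. For $d\ge2$, no rule improves on the guarantee of an arbitrary permutation by more than a constant factor. All our adversarial instances have integer entries between $0$ and $12$.

| | $d=1$, standard rule | $d=1$, best rule | $d\ge2$, any rule |
|---|---|---|---|
| Previous lower bound | $2$ | None | $4.65$ ($d=3$, standard rule) |
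| New lower bound | $(n+12)/20$ | $(1/7-o(1))\log_2 n$ | $n/21$ |
| Upper bound | $n$ | $26+4\ln n$ | $n$ |

*Table 1: Approximation ratios of iterative rounding. The lower bounds are stated for the lengths $n$ of our instances.*

## 2 Problems and Notation

### 2.1 Gasoline Problem

An instance consists of a list $X=(x_1,\dots,x_n)$ of *items* and a list $Y=(y_1,\dots,y_n)$ of demands. Both have entries in $\mathbb Z_{\ge0}^d$, and their sums are equal. For a sequence $z=(z_1,\dots,z_n)$, the *level* at position $t$ is $s_t(z)=\sum_{i\le t}(z_i-y_i)$, and the *peak* is $s_t(z)+y_t$. We seek a permutation $z$ of $X$ that minimizes

$$\operatorname{Cost}(z)=\sum_{j=1}^d\Big[\max_{1\le t\le n}\big(s_t(z)+y_t\big)_j-\min_{1\le t\le n}\big(s_t(z)\big)_j\Big].$$

The optimum is denoted by $\operatorname{OPT}$. The last level is always $0$ and the last peak is $y_n$.

Let $\mu_j$ be the largest $j$th coordinate occurring in $X$ or $Y$. For every permutation, the $j$th summand of the cost lies between $\mu_j$ and $n\mu_j$. Thus every permutation is an $n$-approximation.

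We write $\oplus$ for concatenation, $L^k$ for $k$ repetitions of a list $L$, and $a^+=\max(a,0)$.

### 2.2 Iterative Rounding and Tie-Breaking

Suppose that the first $t$ positions are filled and that $R_t$ is the multiset of unused items. A *completion* is a sequence $z$ that extends this prefix and satisfies $(z_{t+1},\dots,z_n)\prec R_t$. Here $\prec$ means that the left side arises from the right side by applying a doubly stochastic matrix. The value $V_t$ of the linear relaxation is the least cost of a completion.

Iterative rounding fills position $t+1$ with an item that minimizes $V_{t+1}$. We have $V_0\le\operatorname{OPT}$ and $V_0\le\dots\le V_n=:\operatorname{APX}$. A *tie-breaking rule* is any method of selecting among the minimizing items. The *standard rule* selects the one that comes first in $X$.

The algorithm is usually described as fixing the columns of a permutation matrix one by one, and we take columns to be positions. The subscripts in the integer program of Nikoleit et al. (2026) also allow columns to be read as items. We return to that variant after Theorem 3.1.

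For $d=1$, put $\Phi_\theta(z)=\sum_i|z_i-\theta|$. We use the classical characterization of majorization (see Marshall et al., 2011): for lists of equal length and equal sum, $z\prec R$ holds if and only if $\Phi_\theta(z)\le\Phi_\theta(R)$ for all real $\theta$.

It suffices to test $\theta\in R$. Indeed, $\Phi_\theta(z)$ is convex and $|R|$-Lipschitz in $\theta$, while $\Phi_\theta(R)$ is affine between consecutive elements of $R$ and has slope $\pm|R|$ outside their range. The characterization also shows that a common entry of $z$ and $R$ can be deleted from both.

## 3 Constructions and Results

### 3.1 Two Dimensions, Any Rule

For even $m$, consider the following instance of length $n=3m$:

$$X=[(2,6)]^m\oplus[(0,12)]^{3m/2}\oplus[(0,0)]^{m/2},\qquad Y=[(0,6)]^m\oplus[(1,9)]^{2m}.$$

As in the instance of Nikoleit et al. (2026), taking the first items in order makes one coordinate drift. Here the algorithm can pay $2$ for one more step of drift, or a one-time price of at least $3$ in the other coordinate. It always prefers the former.

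**Theorem 3.1.** *On this instance $\operatorname{OPT}=14$, and $\operatorname{APX}\ge2m+9$ under every tie-breaking rule. Hence every rule has ratio $\Theta(n)$ for every $d\ge2$.*

*Proof.* The permutation $[(0,12),(0,0)]^{m/2}\oplus[(0,12),(2,6)]^m$ costs $2+12=\mu_1+\mu_2$, so it is optimal.

For $1\le j\le m$, the prefix $[(2,6)]^j$ has the completion

$$[(2,6)]^j\oplus[(0,6)]^{m-j}\oplus[(0,9)]^{2j}\oplus[(1,9)]^{2(m-j)}.$$

To see this, form $(0,6)$ and $(0,9)$ by mixing $(0,12)$ with $(0,0)$ in proportions $1:1$ and $3:1$, and form $(1,9)$ by averaging $(0,12)$ and $(2,6)$. This uses exactly the remaining items. The completion costs $2j+9$.

Now suppose that the algorithm has built $[(2,6)]^j$ with $0\le j<m$. Another copy of $(2,6)$ gives value at most $2j+11$. Either other item creates a peak of $12$ or a level of $-6$ in the second coordinate. In that coordinate the last level is $0$ and the last peak is $9$, so the value would be at least $2j+12$. Therefore the algorithm builds $[(2,6)]^m$, and $\operatorname{APX}\ge 2m+9$.

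For $d>2$, append zero coordinates. ∎

The same instance defeats the variant that takes the items in order and assigns each to the earliest best position. Suppose that $j<m$ copies of $(2,6)$ occupy the first $j$ positions. Placing the next copy at a position up to $m+1$ gives value at least $2j+11$, and position $j+1$ attains this. Placing it at a position $t>m+1$ gives at least $2j+12$, because in the second coordinate the peak at $t-1$ then exceeds the level at $t$ by $9+9-6$.

### 3.2 One Dimension, Standard Rule

For odd $m$, put $\ell=(m+3)/2$ and consider the following instance of length $n=4m+8$:

$$X=[0,3]^m\oplus[2]^{2m+6}\oplus[0,5],\qquad Y=[0,4]^m\oplus[0]^\ell\oplus[3]^{m+4}\oplus[0]^\ell\oplus[5].$$

As in Lorieau's construction, the order of $X$ invites the algorithm to spend items too early. The new feature is the single item $5$. The relaxation plans to split it in order to meet the next demand of $4$. The algorithm never does so, and the relaxation can make the same plan again in the next round.

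**Theorem 3.2.** *On this instance $\operatorname{OPT}=5$, and $\operatorname{APX}\ge m+5$ under the standard rule. Hence the standard rule has ratio $\Theta(n)$ for $d=1$.*

*Proof.* The permutation

$$[2]^{2m+1}\oplus[0]^{\ell-1}\oplus[2,2,5,2]\oplus[3]^m\oplus[2]\oplus[0]^{\ell-1}\oplus[2]$$

keeps all levels and peaks in $[0,5]$, so $\operatorname{OPT}=5$.

For $0\le j<m$, let $c_j=(j+3)/\ell$ and

$$z^{(j)}=[0,3]^j\oplus[0,4]\oplus[2,2]^{m-j-1}\oplus[c_j]^\ell\oplus[2]^{j+3}\oplus[3]^{m-j+1}\oplus[c_j]^\ell\oplus[2].$$

This is a completion of $[0,3]^j\oplus[0]$. It arises by mixing the pair $\{5,2\}$ into $\{4,3\}$, and averaging $j+3$ twos and $m-j$ zeros into $2\ell$ copies of $c_j$. Its lowest level is $-j$ and its highest peak is $5$, so it costs $j+5$.

Suppose that the algorithm has built $[0,3]^j$ with $j<m$. The level is $-j$ and the last peak is $5$, so every completion costs at least $j+5$. By $z^{(j)}$, the first unused item, which is $0$, is a minimizer, and the algorithm takes it.

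In the following step, every choice has value at least $j+6$:

- An item of size at most $3$ brings the level to $-j-1$ or below.
- The item $5$ leaves $m-j$ threes and otherwise only items of size at most $2$. Consider the block $[3]^{m+4}$ of $Y$. Any completion supplies at most $2(m+3)+(m-j)$ at the last $m+3$ positions of the block. So the first peak of the block exceeds its last level by at least $3(m+4)-2(m+3)-(m-j)=j+6$.

If $j+1<m$, then $z^{(j+1)}$ shows that the first unused item, which is $3$, attains $j+6$, and the induction continues. For $j=m-1$, we obtain $V_{2m}\ge m+5$. ∎

For $m=7$, this is a counterexample to Lorieau's conjecture with $36$ items and ratio at least $12/5$.

### 3.3 One Dimension, Any Rule

In the next instance, the cumulative demand rises and falls in $N$ *sweeps* of slowly growing height. An optimal solution follows these heights. The algorithm is forced to supply the same amount in every sweep.

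Fix $K\ge1$, and put $N=2^K$ and $D=K+1$. For $1\le j\le N$, define

$$k_j=\Big\lfloor\log_2\frac N{N-j+1}\Big\rfloor,\qquad e_j=1+\frac{k_j}2,\qquad h_j=D+e_j\le2D.$$

Sweep $j$ has $4D+1$ positions. The cumulative demand $G_t=y_1+\dots+y_t$ equals $\min(i,h_j,4D-i)$ at its $i$th position for $i\le4D$, and $0$ at its last position. Its first half ends at the *middle* position $i=2D$, where $G_t=h_j$. The items are

$$X=[1]^{ND}\oplus[-1]^{ND}\oplus[0]^{N(2D+1)}.$$

Finally, apply $a\mapsto2a+2$ to all items and demands. This gives an instance of length $n=2^K(4K+5)$ with entries in $\{0,\dots,4\}$.

**Theorem 3.3.** *On this instance $\operatorname{OPT}\le7$, and $\operatorname{APX}\ge K+4$ under every tie-breaking rule. Hence every rule has ratio $\Omega(\log n)$ for $d=1$.*

*Proof.* The final transformation turns each cost $c$ into $2c+2$. We work with the untransformed numbers and prove $\operatorname{OPT}\le5/2$ and $\operatorname{APX}\ge e_N=1+K/2$.

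Write $Q_t=z_1+\dots+z_t$, and call $\sum z_t^+$ the *ascent* of $z$. By Section 2.2, a sequence extending a prefix is a completion exactly if it has entries in $[-1,1]$, sum $0$, and ascent at most $ND$. Its lowest level $\alpha$ and highest peak $\beta$ satisfy $\beta\ge0$ and

$$G_t+\alpha\le Q_t\le G_{t-1}+\beta .$$

Exactly $N/2^\kappa$ indices have $k_i\ge\kappa$, for $0\le\kappa\le K$. Hence $\sum_i(k_i-\kappa)^+<N/2^\kappa$. In particular, $\sum_i e_i<2N$. For $1\le j<N$, let $W_j$ be the mean of $e_{j+1},\dots,e_N$. At least $N/2^{k_j+1}$ indices follow $j$, so

$$1\le e_j\le W_j<e_j+1 .$$

The $W_j$ are nondecreasing and at most $D$.

*The optimum.* Take $Q_t=(\lfloor G_t\rfloor-2)^+$. Its ascent is $\sum_j(\lfloor h_j\rfloor-2)$, which lies between $ND-N$ and $ND$. For each missing unit, set $Q_t=-1$ at the first position of a different sweep. The result is a permutation of $X$ with $\alpha\ge-5/2$ and $\beta=0$.

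*The algorithm.* Call a filling of sweep $j<N$ with items *regular* if $Q$ rises monotonically from $0$ to $D$ in the first half, falls monotonically to $0$ in the second half, and satisfies

$$G_t-W_j\le Q_t\le G_{t-1}.\tag{1}$$

A regular sweep uses exactly a $1/N$ share of each kind of item. We show by induction that the algorithm fills sweeps $1,\dots,N-1$ regularly. Assume this for the sweeps before $j$, put $W=W_j$, and call a completion *good* if it costs at most $W$.

Any regular filling of sweep $j$ has a good completion, namely $Q_t=(G_t-W)^+$ on the later sweeps. This satisfies (1) because $W\ge1$, and its ascent on those sweeps is $\sum_{i>j}(h_i-W)=(N-j)D$.

Conversely, consider any good completion. In each sweep $i>j$, the value $Q$ starts at most at $\beta$ and reaches at least $h_i+\alpha$, so the ascent there is at least $h_i-W$. This has three consequences.

- The ascent in sweep $j$ is at most $D$. Thus $\alpha\le-e_j$ and $\beta\le W-e_j<1$.
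- Since $\beta\ge0$, we have $\alpha\ge-W$. So $Q>D-1$ at the middle of sweep $j$.
- We have $Q>-1$ at the end of sweep $j$. Otherwise sweep $j+1$ would need ascent at least $h_{j+1}-W+1$, leaving at most $D-1$ for sweep $j$.

Now suppose that the algorithm has filled an initial piece of sweep $j$ that is empty or has a good completion. By the three facts and integrality, the piece has no descent in the first half, has $Q=D$ at the middle if it gets that far, has no ascent afterwards, and satisfies $0\le Q\le D$. It also satisfies (1), because $Q_t<G_{t-1}+1$ and $G_{t-1}$ is either an integer or larger than $D$.

The piece therefore extends to a regular filling: put $Q_t=\max(Q_{t-1},\lceil G_t-W\rceil)$ in the first half and $Q_t=\min(Q_{t-1},G_{t-1})$ in the second. So, unless the sweep is finished, some next item has value at most $W$. Whichever minimizer is selected, the longer piece again has a good completion. This completes the induction.

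The last sweep thus starts at $Q=0$ with only $D$ units of ascent left. The level at its middle is at most $D-h_N=-e_N$. ∎

### 3.4 One Dimension, an Optimal Rule

Let $d=1$ and $\mu=\mu_1$. A *window* is an interval $w=[\alpha,\beta]$. A sequence *fits* $w$ at position $i$ if $\alpha\le s_i\le\beta-y_i$. The window is *feasible at time $t$* if some completion of the first $t$ choices fits it everywhere. It *admits* an item of $R_t$ if it is feasible after that item is appended. Thus $V_t$ is the least width of a feasible window, and $V_{t+1}$ is the least width of a window that admits an item.

Given a prefix of length $t$, consider all real continuations $(z_{t+1},\dots,z_n)$ that fit $w$ and end at level $0$. The *taut string* for $w$ is the one that minimizes $\sum z_i^2$. Its definition ignores which items remain. Taut strings and their connection with majorization are classical (Veinott, 1971).

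**The Taut-String Rule.** Start with a feasible window $w_0$ of width $V_0$. To fill position $t+1$:

1. Among the windows of width $V_{t+1}$ that admit an item, let $w_{t+1}$ be one whose lower end is closest to that of $w_t$.
2. Let $p_t$ be the first entry of the taut string for $w_{t+1}$.
3. Among the unused items that fit $w_{t+1}$ at position $t+1$, take one nearest to $p_t$.

Each step needs $O(n)$ linear programs and one convex quadratic program. The lower end of the window either stays fixed or moves to an endpoint of the range of optimal lower ends for some item, so all numbers have polynomial size.

**Theorem 3.4.** *For $d=1$, the taut-string rule always selects a minimizer of $V_{t+1}$, and it achieves*

$$\operatorname{APX}\le3V_0+(23+4\ln n)\,\mu\le(26+4\ln n)\operatorname{OPT}.$$

The proof is given in the appendix. Together with Theorem 3.3, it shows that the best ratio attainable by tie-breaking in dimension one is $\Theta(\log n)$.

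## 4 Conclusion and Limitations

Iterative rounding has no constant approximation ratio in any dimension, however its ties are broken. In dimension one, the choice of rule decides between a linear and a logarithmic ratio. In higher dimensions, the ratio is always linear.

**Limitations.**

- We have not optimized the constants.
- Theorem 3.4 determines what iterative rounding can achieve. For $d=1$, the algorithm of Newman et al. (2016) has the better guarantee.
- Our one-dimensional results concern filling the positions from left to right. We do not know the one-dimensional ratio of the variant that proceeds item by item.

## References

- L. Lorieau. Master's thesis. Cited as reported by Nikoleit et al. (2026).
- A. W. Marshall, I. Olkin, and B. C. Arnold. *Inequalities: Theory of Majorization and Its Applications*. Second edition, Springer, 2011.
- A. Newman, H. Röglin, and J. Seif. The alternating stock size problem and the gasoline puzzle. *ESA*, 2016. arXiv:1511.09259.
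- H. Nikoleit, A. Anand, A. M. Naredla, and H. Röglin. The art of being difficult: Combining human and AI strengths to find adversarial instances for heuristics. arXiv:2601.16849, 2026.
- Rajković. Work on iterative rounding for the gasoline problem. Cited as reported by Nikoleit et al. (2026).
- A. F. Veinott, Jr. Least $d$-majorized network flows with inventory and statistical applications. *Management Science* 17(9), 1971.

## 5 Appendix: Proof of Theorem 3.4

### 5.1 Taut Strings and Validity of the Rule

Fix a threshold $\theta$. A *sign vector* of a sequence $u$ is a vector $\sigma$ with entries $\pm1$ and $\sigma_i(u_i-\theta)=|u_i-\theta|$. If $u$ and $r$ agree up to position $t$ and have the same sum, then summation by parts gives

$$\Phi_\theta(u)-\Phi_\theta(r)\le\sum_{i>t}\sigma_i(u_i-r_i)=\sum_{t<i<n}(\sigma_i-\sigma_{i+1})\big(s_i(u)-s_i(r)\big).\tag{2}$$

A position $i$ with $\sigma_i\ne\sigma_{i+1}$ is a *turn*. We always use a sign vector with as few turns as possible. It has one turn for each pair $i<j$ such that $u_i,u_j$ lie strictly on opposite sides of $\theta$ and all entries between them equal $\theta$. We may place that turn anywhere in $\{i,\dots,j-1\}$.

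The following properties are standard. We include the short proofs.

**Lemma 5.1.** *Let $z$ be the taut string for $[\alpha,\beta]$ after a prefix of length $t<n$.*

*(a) For $t<i<n$, if $z_i>z_{i+1}$ then $s_i=\alpha$, and if $z_i<z_{i+1}$ then $s_i=\beta-y_i$.*

*(b) If the window is feasible, then $z$ yields a completion.*

*(c) The entry $z_{t+1}$ is a nonincreasing, $1$-Lipschitz function of the starting level $s_t$.*

*Proof.* (a) Otherwise we could move $z_i$ and $z_{i+1}$ slightly towards each other. This changes only the level $s_i$ and reduces the sum of squares.

(b) Let $r$ be a completion that fits the window, and fix $\theta$. By (a), each turn of the string from $+$ to $-$ can be placed where $s_i=\alpha$, and each opposite turn where $s_i=\beta-y_i$. All terms on the right of (2) are then nonpositive. So $\Phi_\theta(z)\le\Phi_\theta(r)$ for every $\theta$.

(c) The vectors $(s_t+z_{t+1},z_{t+2},\dots,z_n)$ of fitting continuations form a closed convex set that does not depend on $s_t$. The taut string corresponds to the Euclidean projection of $(s_t,0,\dots,0)$ onto this set. Projections are monotone and nonexpansive, so $s_t+z_{t+1}$ is nondecreasing and $1$-Lipschitz in $s_t$. This gives the claim. ∎

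We will use convexity in the following form. A convex combination of completions is a completion, and it fits the corresponding combination of their windows. If its entry at position $t+1$ belongs to $R_t$, then the combined window admits that item.

**Lemma 5.2.** *Let $z$ be a completion at time $t\le n-2$ that fits $w$, and let $v\in R_t$ be an item nearest to $c=(z_{t+1}+z_{t+2})/2$. After appending $v$, there is a completion that fits $w$ except possibly at position $t+1$. Moreover, $V_{t+1}\le V_t+\mu$.*

*Proof.* Replacing both entries by $c$ gives a completion. Now replace $(c,c)$ by $(v,2c-v)$. Every $\theta\in R_t$ satisfies $|\theta-c|\ge|v-c|$, so this leaves $\Phi_\theta$ unchanged, and we again have a completion. Only the level and peak at $t+1$ have changed, by $|v-z_{t+1}|\le\mu$. ∎

**Lemma 5.3.** *The window $w_{t+1}$ admits the item selected by the rule, so this item minimizes $V_{t+1}$. No window other than $w_{t+1}$ on the line segment from $w_t$ to $w_{t+1}$ admits an item.*

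*Proof.* Let $v$ be the selected item and $v'$ an admitted one. If $v$ lies between $p_t$ and $v'$, then it is admitted by Lemma 5.1(b) and convexity.

Otherwise $p_t$ lies strictly between $v$ and $v'$, since $|v-p_t|\le|v'-p_t|$. Both items fit at $t+1$, so the taut string touches neither boundary there, and its first two entries equal $p_t$. Every item between $v$ and $v'$ also fits, so $v$ is nearest to $p_t$ in all of $R_t$. Lemma 5.2 shows that $v$ is admitted.

Any other window on the segment is narrower than $w_{t+1}$, or has the same width and a lower end closer to that of $w_t$. By step 1, it admits no item. ∎

### 5.2 An Auxiliary Sequence

If the value never increases, then $\operatorname{APX}=V_0$. Otherwise, let $T$ be the last time with $V_{T+1}>V_T$. Then $T\le n-2$ and $\operatorname{APX}\le V_T+\mu$. We may assume $V_T\ge2\mu$, since otherwise the theorem is immediate.

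We examine what would happen if the window were frozen at time $T$. From now on, redefine $w_i=w_T$ for $i>T$, and write $w_i=[\alpha_i,\beta_i]$. Define a sequence $u$ as follows.

- The entries $u_1,\dots,u_T$ are the algorithm's choices.
- The entry $u_{T+1}$ is chosen by steps 2 and 3 for the window $w_T$. This is possible because the values that fit form an interval of length $V_T-y_{T+1}\ge\mu$. This interval meets $[\min R_T,\max R_T]$, so it contains $\min R_T$ or $\max R_T$.
- The *tail* $(u_{T+2},\dots,u_n)$ is the taut string for $w_T$ after this prefix.

The sequence $u$ fits $w_T$, but $w_T$ admits no item. So the tail is not majorized by $R'=R_T\setminus\{u_{T+1}\}$, where one copy is removed. Fix $\theta\in R'$ for which the majorization test fails. Then $\theta$ is an unused item at all times up to $T$, and

$$\Phi_\theta(u)>\Phi_\theta(X)\ge\Phi_\theta(r)\quad\text{for every completion } r.\tag{3}$$

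Write $s_i=s_i(u)$. Call position $i$ *low* if $s_i\le\alpha_i+\mu$, and *high* if $s_i+y_i\ge\beta_i-\mu$.

**Lemma 5.4.** *Let $i<j$. If $u_i>\theta>u_j$, then one of the positions $i,\dots,j-1$ is low. If $u_i<\theta<u_j$, then one of them is high.*

*Proof.* After the prefix $u_1,\dots,u_t$, let $q_t$ and $p_t$ be the first entries of the taut strings for $w_t$ and $w_{t+1}$, respectively. We prove three implications. Their mirror images, with reversed inequalities and "high" in place of "low", have the same proofs. For $t>T$ we have $q_t=p_t=u_{t+1}$, and all three are immediate from Lemma 5.1(a). So let $t\le T$.

*(i) If $q_t\ge\theta$, then $p_t\ge\theta$.* Otherwise $w_t\ne w_{t+1}$, and a convex combination of the two strings, with positive weight on the first, begins with $\theta$. Then a window on the segment other than $w_{t+1}$ admits $\theta$, contradicting Lemma 5.3.

*(ii) If $p_t\ge\theta$, then $u_{t+1}\ge\theta$.* Otherwise $\theta$ would fit at $t+1$ and be nearer to $p_t$ than $u_{t+1}$ is.

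*(iii) If $p_t\ge\theta$ and position $t+1<n$ is not low, then $q_{t+1}\ge\theta$.* Placing any value from $[0,\mu]$ at $t+1$ leaves the level strictly above $\alpha_{t+1}$. By Lemma 5.1(a), the string $z$ beginning with $p_t$ therefore has $z_{t+2}\ge p_t$. The item $\theta\le p_t$ also fits, so $|u_{t+1}-p_t|\le p_t-\theta$. The remainder of $z$ is the taut string starting from its own level at $t+1$. Hence Lemma 5.1(c) gives

$$q_{t+1}\ge z_{t+2}-|u_{t+1}-p_t|\ge\theta .$$

Now let $u_i>\theta$. The mirror image of (ii) gives $p_{i-1}>\theta$. If none of $i,\dots,j-1$ is low, then (iii) and (i) give $p_{j-1}\ge\theta$ by induction, and (ii) gives $u_j\ge\theta$. The second statement is symmetric. ∎

We can thus choose the turns $\tau_1<\dots<\tau_m$ of $u$ so that the turns from $+$ to $-$ are low and the others are high. We call them *low turns* and *high turns*. The two kinds alternate. A turn between two entries of the tail is placed at an exact contact with the boundary, using Lemma 5.1(a).

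**Lemma 5.5.** *We have $m\ge2$ and $\tau_{m-1}>T$.*

*Proof.* The tail has entries strictly on both sides of $\theta$. Otherwise its $\Phi_\theta$-value would be $|\sum_{x\in R'}(x-\theta)|\le\Phi_\theta(R')$. So $\tau_m>T$, and $\tau_m$ is an exact contact.

Suppose it were the only turn after $T$. Apply (2) with a completion $r$ at time $T$ that fits $w_T$. This gives $\Phi_\theta(u)\le\Phi_\theta(r)$, contradicting (3). ∎

### 5.3 The Harmonic Bound

Record the range used up to the $k$th turn by

$$A_k=\min_{0\le i\le\tau_k}s_i\le0,\qquad B_k=\max_{1\le i\le\tau_k}(s_i+y_i)\ge0,\qquad H_k=B_k-A_k .$$

The intervals $[A_k,B_k]$ grow with $k$, and $[A_k,B_k]\subseteq w_{\tau_k}$. At a low turn, the numbers $\alpha_{\tau_k}\le A_k\le s_{\tau_k}$ are within $\mu$ of each other. At a high turn, the same holds for $s_{\tau_k}+y_{\tau_k}\le B_k\le\beta_{\tau_k}$.

By (2) and (3), every window $[\alpha,\beta]$ that is feasible at a time $t\le T$ therefore satisfies

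$$0<\sum_{\text{low turns }\tau_l>t}(A_l-\alpha+\mu)+\sum_{\text{high turns }\tau_l>t}(\beta-B_l+\mu).\tag{4}$$

**Lemma 5.6.** *For $2\le k\le m$,*

$$\sum_{\text{low turns }\tau_l\ge\tau_k}(A_k-A_l)+\sum_{\text{high turns }\tau_l\ge\tau_k}(B_l-B_k)\le2\mu(m-k+1).\tag{5}$$

*Proof.* Consider the polygonal path through the windows $w_t$ for $\tau_{k-1}\le t\le\tau_k$, and the two closed conditions

$$\alpha\ge A_k-\mu,\qquad\qquad\beta\le B_k+\mu .$$

One end of the path belongs to a low turn and satisfies the first condition. The other belongs to a high turn and satisfies the second.

Every window on the path, except possibly the final one, lies on a segment from $w_t$ to $w_{t+1}$ with $t<\min(T,\tau_k)$ and differs from $w_{t+1}$. It is feasible at time $t$ and admits no item, by Lemma 5.3. By Lemma 5.2, some item fails to fit it at position $t+1$. That item is within $\mu$ of $u_{t+1}$, so the window satisfies at least one of the two conditions. Since the path is connected, some window $w$ on it satisfies both.

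If $\tau_{k-1}\le T$, then $w$ is feasible at time $\tau_{k-1}$, and (4) gives (5). Otherwise $w=w_T$, which contains every $[A_l,B_l]$. Then each summand in (5) is at most $\mu$. ∎

*Proof of Theorem 3.4.* Lemma 5.3 shows that the rule is valid. It remains to bound $V_T$.

If $m=2$, both turns come after $T$. Then (4) for $t=0$ and $w_0$ gives $V_T\le V_0+4\mu$, which suffices. So let $m\ge3$.

*The first turns.* Apply (4) with $t=0$ and $w_0$. Two consecutive turns $l,l+1$ with $l\ge2$ contribute at most $V_0+2\mu-H_2$ together. A single turn contributes at most $V_0+\mu$, since $\alpha_0\le0\le\beta_0$. Form the pairs $(2,3),(4,5),\dots$. There is at least one pair, and at most two turns are left over. Hence

$$H_2\le3V_0+4\mu .$$

*The middle turns.* Among the turns after the $i$th, at least $(m-1-i)/2$ are of each kind. So (5) implies

$$\sum_{i=k}^{m-2}(m-1-i)(H_{i+1}-H_i)\le4\mu(m-k+1).$$

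With $\delta_j=H_{m-j}-H_{m-1-j}$, this says that $S_\rho:=\sum_{j=1}^\rho j\delta_j\le4\mu(\rho+2)$ for $1\le\rho\le m-3$. Summation by parts yields

$$\sum_{j=1}^\rho\delta_j=\frac{S_\rho}\rho+\sum_{j=1}^{\rho-1}\frac{S_j}{j(j+1)}\le12\mu+4\mu\sum_{j=2}^\rho\frac1j .$$

Thus $H_{m-1}\le H_2+12\mu+4\mu\ln n$. For $m=3$, this holds trivially.

*The last turns.* By symmetry, let $\tau_m$ be a high turn. The last two turns come after $T$, so $\alpha_T\ge A_{m-1}-\mu$ and $\beta_T\le B_m+\mu$. Inequality (5) with $k=m-1$ gives $B_m\le B_{m-1}+4\mu$. Hence $V_T\le H_{m-1}+6\mu$.

Combining the three estimates gives

$$\operatorname{APX}\le V_T+\mu\le3V_0+(23+4\ln n)\,\mu .$$

Both $V_0$ and $\mu$ are at most $\operatorname{OPT}$, which completes the proof. ∎
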